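# A Cube-Root Law for Federated Low-Rank Updates and its Connection to Hessian Stable Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank training is often motivated by the small stable rank of the loss Hessian. We determine what this property can guarantee. Let the weight matrix have smaller side $d$, and let the Hessian have stable rank at most $s$ everywhere. For $r\le d/2$, the worst-case relative error of the best rank-$r$ update is $\Theta(\min\{1,\sqrt{ds/r^3}\})$, both in excess loss and in squared gradient norm. The leading constant is exactly one when $(ds)^{1/3}\ll r\ll d$. Thus the required rank is $(ds)^{1/3}$, and it grows with the width even for convex losses of constant stable rank. Quadratic losses need only rank $\sqrt s$, so no model with a fixed Hessian shows this effect. The lower bound applies to the FedLoRU algorithm of Park and Klabjan with any hyperparameters. We also find the tight full-gradient rate of FedLoRU with exactly solved cycles. It shows that accumulating $T$ updates of rank $r$ can be worse by a factor of order $\sqrt T$ than training one update of rank $rT$.

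## 1 Introduction

Federated learning (FL) is limited by communication, and a common remedy is to train and transmit two thin factors $A,B$ instead of a full weight matrix. Park and Klabjan (2024) propose FedLoRU, which trains such factors and periodically adds $AB$ to the global model. They analyze the loss landscape through the stable rank of the Hessian,
$$\operatorname{srank}(H)=\|H\|_F^2/\|H\|_2^2 .$$
They also show that the gradients with respect to $A$ and $B$ decay at the rate known for FedAvg.

Their analysis leaves two questions. First, it uses "low rank" both for the spectrum of the Hessian and for the matrix rank of the update, without a quantitative link between the two. Second, the factor gradients can vanish while the gradient of the loss stays large. One might hope to settle both at once, by showing that a small stable rank makes a small update rank sufficient for the full gradient, regardless of the width.

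We show that this is false, and we identify the best statement that is true. Our contributions are as follows.

1. We construct convex losses of stable rank $O(s)$ on which updates of rank below $(ds)^{1/3}$ leave a constant relative error. The resulting lower bound is tight, including its leading constant.
2. We show that second-order stationary points of factorized training with weight decay attain this optimal error up to an asymptotic factor of two.
3. We show that quadratic losses obey a different, width-free law.
4. We bound from below the number of accumulations that FedLoRU needs, and we determine its full-gradient rate when its cycles are solved exactly.

## 2 Related Work

**Rank needed for low-rank adaptation.** If the loss depends on $k$ linear measurements of the update, rank $O(\sqrt k)$ suffices. This goes back to Barvinok (1995) and Pataki (1998), and was applied to LoRA (Hu et al., 2022) by Jang, Lee and Ryu (2024). For general $L$-smooth convex losses, Shalev-Shwartz, Gonen and Shamir (2011) obtain error $O(L\|W^\star\|_*^2/r)$, which is uninformative for a minimizer with a flat spectrum. Recent rank–error bounds treat attention layers (Conangla Planes, 2026) or particular quadratic losses (Rushka and Klabjan, 2026; Peng et al., 2026). To our knowledge, no matching bounds in terms of stable rank were known. One of our upper bounds uses Gaussian rank reduction (see So, Ye and Zhang, 2008), which we analyze along the Wishart process of Bru (1991).

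**Landscape of factorized problems.** Ha, Liu and Barber (2020), Kim, Kim and Ryu (2025), and McRae and Zhang (2026) study second-order stationary points under restricted convexity or isometry conditions. Mei et al. (2017) prove an $O(1/r)$ gap for MaxCut-type programs. Closest to our Theorem 3.2 is an estimate of Kim, Kim and Ryu, who bound the spectral norm of the gradient by testing one direction. We use the same type of direction, but sum over an orthogonal family of them. This produces the Frobenius norm of the Hessian and the exponent $3/2$.

**Convergence of accumulated updates.** Merging low-rank updates is the idea of ReLoRA (Lialin et al., 2024). Malinovsky et al. (2024) prove full-gradient rates for a randomized variant, with a slowdown of order $d/r$. The rates of Park and Klabjan (2024), Mu and Klabjan (2025), and Wang, Liu and Lui (2026) concern factor gradients.

## 3 Analyzing the Rank Requirement under Small Stable Rank

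**Notation and problem setup.** Weights lie in $\mathbb R^{m\times n}$, and $d=\min\{m,n\}$. We translate the initial model to $0$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Hessians are symmetric operators on $\mathbb R^{m\times n}$. The symbols $c,C$ and $\asymp$ refer to positive absolute constants.

For $L>0$ and $s\ge1$, let $\mathcal F(L,s)$ be the class of $C^2$ functions with $f^\star=\inf f>-\infty$ and
$$\|\nabla^2f(W)\|_2\le L,\qquad \|\nabla^2f(W)\|_F\le L\sqrt s\qquad\text{for all }W.$$
It contains every $L$-smooth $C^2$ loss that is bounded below and whose Hessian has stable rank at most $s$ everywhere. Conversely, given $f\in\mathcal F(L,s)$, append a row and a column and add $\frac L2W_{m+1,n+1}^2$. The new Hessian has spectral norm exactly $L$, and hence stable rank at most $s+1$, at every point. This modification preserves all our lower bounds.

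We measure the price of rank $r$ by
$$\mathcal G(r)=\sup_f\ \inf_{\operatorname{rank}W\le r}\frac{\|\nabla f(W)\|_F^2}{2L\Delta},\qquad 
\mathcal E(r)=\sup_f\ \inf_{\operatorname{rank}W\le r}\frac{f(W)-f^\star}{LD^2/2}.$$
The first supremum is over $f\in\mathcal F(L,s)$ with $f(0)-f^\star\le\Delta$. The second is over $f\in\mathcal F(L,s)$ having a minimizer of Frobenius norm at most $D$. Rescaling $f$ and $W$ shows that neither quantity depends on $L$, $\Delta$ or $D$. Taking $W=0$ shows that both are at most $1$. Throughout,
$$\Gamma=\sqrt{ds/r^3}.$$

### 3.1 The Cube-Root Law

**Theorem 3.1.** *For all $s\ge 1$ and $1\le r\le d/2$,*
$$c\min\{1,\Gamma\}\le\mathcal G(r)\le\min\{1,\Gamma\},\qquad c\min\{1,\Gamma\}\le\mathcal E(r)\le\min\{1,3\Gamma\}.$$
*If $\Gamma\to0$ and $r/d\to0$, then $\mathcal G(r)$ and $\mathcal E(r)$ both equal $(1+o(1))\Gamma$. All these lower bounds hold already for convex losses with bounded gradients. The bound $\mathcal G(r)\le\Gamma$ holds for every $r\ge1$.*

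The proof is in Appendix A. A simpler example conveys the idea when $s\le d$. On $d\times d$ matrices, consider
$$f(W)=\tfrac12\Big(\frac{\operatorname{tr}W}{\sqrt d}-1\Big)^2+\sqrt{s/d}\,\Big(\sum_i\sigma_i(W)^4\Big)^{1/2}.$$
Away from the origin, its Hessian has Frobenius norm $O(\sqrt s)$. At $W=I/\sqrt d$ the loss is only $\sqrt s/d$. A rank-$r$ matrix with trace $x\sqrt d$, however, pays at least $\Gamma x^2$ in the second term. The curvature is spread over few directions at each point, but those directions turn with $W$. The proof modifies this example to cover all $s$, to exclude low-rank stationary points, and to reach the exact constant.

### 3.2 Factorized Training Attains the Bound

For a weight decay $\nu>0$, let
$$\Phi_\nu(A,B)=f(AB)+\tfrac\nu2\big(\|A\|_F^2+\|B\|_F^2\big),\qquad A\in\mathbb R^{m\times r},\ B\in\mathbb R^{r\times n}.$$
A *second-order stationary point* has $\nabla\Phi_\nu=0$ and $\nabla^2\Phi_\nu\succeq0$.

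**Theorem 3.2.** *Let $f\in\mathcal F(L,s)$, let $(A,B)$ be a second-order stationary point of $\Phi_\nu$, and put $W=AB$. Then*
$$\Big(\sum_i\big(\sigma_i(\nabla f(W))-\nu\big)_+^2\Big)^{1/2}\le\frac{\|\nabla^2f(W)\|_F\,\|W\|_*}{r^{3/2}}.\tag{1}$$
*Moreover:*

*(a) If $\Phi_\nu(A,B)\le f(0)$, $f(0)-f(W)\le\Delta$ and $\nu=\sqrt{\Gamma L\Delta/d}$, then $\|\nabla f(W)\|_F^2\le4\Gamma L\Delta$.*

*(b) If $f$ is convex with a minimizer of norm at most $D$, and $\nu=\Gamma LD/\sqrt d$, then $f(W)-f^\star\le\Gamma LD^2$.*

Both guarantees equal $2\Gamma$ after normalization. So in the asymptotic regime of Theorem 3.1, a global search over rank-$r$ matrices improves the worst-case guarantee by at most a factor $2+o(1)$.

### 3.3 Quadratic Losses Need Less Rank

**Proposition 3.3.** *Let $\mathcal E_{\rm quad}(r)$ be $\mathcal E(r)$ with the supremum restricted to quadratic losses. For $1\le r\le d/2$,*
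$$\tfrac14\min\{1,\sqrt s/r\}\le\mathcal E_{\rm quad}(r)\le\min\{1,2\sqrt s/r\}.$$

For constant $s$, a quadratic model of the landscape predicts that constant rank is enough. A convex loss satisfying the same Hessian bounds can need rank of order $d^{1/3}$.

## 4 Limits of Federated Low-Rank Updates

### 4.1 FedLoRU with Arbitrary Hyperparameters

Call the rounds between two accumulations a *cycle*. During the first $T$ cycles, every model held by FedLoRU has rank at most $rT$. This holds for any number of clients, local steps and rounds per cycle, and for any step sizes and initialization of the factors.

**Corollary 4.1.** *Let $d\ge2$ and $0<\varepsilon^2\le cL\Delta$. There is a convex $f\in\mathcal F(L,s)$ with $f(0)-f^\star\le\Delta$ such that, when every client has loss $f$, FedLoRU needs at least*
$$\frac cr\,\min\Big\{d,\ (ds)^{1/3}\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{2/3}\Big\}$$
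*cycles to reach $\|\nabla f\|_F\le\varepsilon$.*

With exact gradients and one local step, FedAvg on this instance is gradient descent. It needs $O(L\Delta/\varepsilon^2)$ rounds at every width. Hence Theorem 4.2 of Park and Klabjan has no width-free analogue for the full gradient, even with identical clients, no noise, convexity and constant stable rank.

### 4.2 Convergence Analysis

Corollary 4.1 says nothing once $rT>d/2$. To treat all horizons, we consider the idealized FedLoRU in which clients are identical and the low-rank subproblem is solved exactly before each accumulation:
$$W_0=0,\qquad W_{t+1}\in\operatorname{argmin}\{f(W):\operatorname{rank}(W-W_t)\le r\}.\tag{2}$$
Let $\mathcal R(r,T)$ be the supremum of $\min_{0\le t\le T}\|\nabla f(W_t)\|_F^2/(2L\Delta)$. It is taken over all $f\in\mathcal F(L,s)$ with $f(0)-f^\star\le\Delta$ and all sequences satisfying (2).

**Theorem 4.2 (Tight rate for exact cycles).** *For all $s\ge1$, $1\le r\le d/4$ and $T\ge1$,*
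$$\mathcal R(r,T)\asymp\min\Big\{1,\ \frac{1+\Gamma_*}{T}\Big\},\qquad\Gamma_*=\min\Big\{\Gamma,\ \frac dr\Big\}.$$
*The lower bound holds however ties in (2) are broken.*

The proof is in Appendix B. Exact cycles therefore match the $O(1/T)$ guarantee of gradient descent if and only if $r\gtrsim\min\{d,(ds)^{1/3}\}$.

The theorem also separates accumulation from rank. Suppose $s\le dr$ and $T\ge\Gamma$. Then $T$ exact cycles can leave error of order at least $\Gamma/T$. On the same loss, a single update of rank $rT$ achieves $\Gamma/T^{3/2}$ by Theorem 3.1.

An upper bound of order $\Gamma/T$ does not require global minimization. Let $\nu=\sqrt{\Gamma L\Delta/(dT)}$, and end each cycle at a second-order stationary point of the weight-decayed objective whose value is at most the starting loss. Some cycle decreases $f$ by at most $\Delta/T$. At its end, Theorem 3.2(a) gives $\|\nabla f\|_F^2\le4\Gamma L\Delta/T$.

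## 5 Conclusion

A stable rank bound does justify low-rank updates, but the rank it justifies is $(ds)^{1/3}$. Park and Klabjan show, in their model, that clients have a larger stable rank than the server. By our results, a larger stable rank requires a larger update rank for the same worst-case guarantee.

Our bounds concern the training loss and do not address statistical regularization. The lower bound of Theorem 4.2 uses a nonconvex loss and is specific to rule (2), whereas Theorem 3.1 applies to every algorithm. We leave open whether a practical accumulation rule attains the $T^{-3/2}$ decay of a single wide update.

## Appendix A. Proof of the Main Theorems

All examples are built on $\mathbb R^{d\times d}$. They extend to $\mathbb R^{m\times n}$ as functions of the top-left block, since taking a submatrix does not increase rank. For $Z\in\mathbb R^{d\times d}$, let $\lambda_1(Z)\ge\dots\ge\lambda_d(Z)$ be the eigenvalues of its symmetric part $Z^{\rm sym}=(Z+Z^\top)/2$.

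### A.1 Useful Lemmas

**Lemma A.1 (Davis, 1957; Bhatia, 1997, Chapters V and VI).**

*(a) If $g:\mathbb R^d\to\mathbb R$ is convex and permutation invariant, then $g(\lambda(Z))$ is convex in $Z$.*

*(b) (Daleckii–Krein.) For smooth $h$, the function $\sum_ih(\lambda_i(Z))$ is $C^2$ with gradient $h'(Z^{\rm sym})$. Apart from zeros, its Hessian eigenvalues are the divided differences $\frac{h'(\lambda_i)-h'(\lambda_j)}{\lambda_i-\lambda_j}$ for $i\le j$, read as $h''(\lambda_i)$ when $\lambda_i=\lambda_j$.*

*(c) (Hoffman–Wielandt.) $\sum_i(\lambda_i(Y)-\lambda_i(Z))^2\le\|Y-Z\|_F^2$.*

If $\operatorname{rank}Z\le r<d$, the form $x^\top Zx$ vanishes on a subspace of dimension $d-r$. The Courant–Fischer theorem then gives
$$\lambda_i(Z)\le0\quad\text{for all }i>r.\tag{3}$$

**Lemma A.2 (cf. Moreau, 1965).** *Let $g$ be convex and $C^2$, let $\ell>0$, and put $g_\ell(Z)=\min_Y\{g(Y)+\frac\ell2\|Z-Y\|_F^2\}$. Then $g_\ell$ is convex and $C^2$. If $Y$ is the minimizer and $H=\nabla^2g(Y)$, then*
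$$\nabla g_\ell(Z)=\ell(Z-Y)=\nabla g(Y),\qquad\nabla^2g_\ell(Z)=\ell H(\ell I+H)^{-1}.$$

*Proof.* Convexity and the gradient formula are classical. The minimizer solves $Y+\nabla g(Y)/\ell=Z$, and $I+H/\ell$ is invertible. So $Y$ is a $C^1$ function of $Z$, and we differentiate. ∎

The next lemma is the main construction. The function $\frac12\|Z\|_F^2$ satisfies property (a) below, but its Hessian has Frobenius norm $d$. We reduce this norm to about $\sqrt{dr}$.

**Lemma A.3.** *Let $0<\gamma\le1/10$ and $1\le r\le d$. There is a convex $C^2$ function $P:\mathbb R^{d\times d}\to[0,\infty)$ with $P(0)=0$ such that, for all $Z$:*

*(a) $P(Z)\ge\sum_{i\le r}\lambda_i(Z)-(\frac12+3\gamma)r$.*

*(b) $|\operatorname{tr}\nabla P(Z)|\le r^{3/4}d^{1/4}$.*

*(c) $\|\nabla^2P(Z)\|_F\le\beta\sqrt{dr}$, where $\beta=\min\{7,\ 1+2\gamma+C_\gamma\sqrt{r/d}\}$ and $C_\gamma$ depends only on $\gamma$.*

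*Proof.* Let $\theta(x)=\sqrt{x^2+\gamma^2}-\gamma$. It is smooth, even and convex, and
$$|x|-\gamma\le\theta(x)\le|x|,\qquad|\theta'|\le1,\qquad\theta\theta''\le(\theta')^2.$$
For the last inequality, put $y=\sqrt{x^2+\gamma^2}$. Its two sides are $(y-\gamma)\gamma^2/y^3$ and $(y-\gamma)(y+\gamma)/y^2$.

Let $h(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-\frac12$ for $x\ge1$. Put $\omega(x)=\gamma^{-1}\int_\gamma^{2\gamma}h(x-t)\,dt$. Then $\omega$ is convex, nondecreasing and $C^2$, and it vanishes for $x\le\gamma$. For $x\ge0$,
$$\omega(x)\ge x-\tfrac12-2\gamma,\qquad\omega'(x)\le\min\{x,1\},\qquad\omega''(x)\le1.$$
Define
$$q(Z)=\sum_i\theta(\lambda_i(Z))^4,\qquad N=(q/r)^{1/4},\qquad P=r\,\omega(N).$$
By Lemma A.1(a), $N$ is convex, and hence so is $P$. The function $P$ vanishes where $N\le\gamma$, and $N$ is $C^2$ where it is positive. So $P$ is $C^2$.

(a) Hölder's inequality gives $rN\ge\sum_{i\le r}\theta(\lambda_i)\ge\sum_{i\le r}\lambda_i-\gamma r$. Combine this with the lower bound on $\omega$.

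(b) Here and in (c) we may assume $N>0$. Let $w=\theta^3\theta'$, so that $\nabla N=w(Z^{\rm sym})/(rN^3)$. Since $\sum_i|w(\lambda_i)|^{4/3}\le q=rN^4$, the Schatten $4/3$-norm of $\nabla N$ is at most $r^{-1/4}$. Therefore
$$\|\nabla N\|_F\le r^{-1/4},\qquad|\operatorname{tr}\nabla N|\le(d/r)^{1/4}.$$
The second bound gives (b).

(c) We have
$$0\preceq r\nabla^2N=\frac{\nabla^2q}{4N^3}-\frac{3r}N\,\nabla N\otimes\nabla N\preceq\frac{\nabla^2q}{4N^3}.$$
The Frobenius norm is monotone on positive semidefinite operators. Hence
$$\|\nabla^2P\|_F\le r\omega''(N)\|\nabla N\|_F^2+r\omega'(N)\|\nabla^2N\|_F\le\sqrt r+\frac{\omega'(N)}{N^3}\,\big\|\tfrac14\nabla^2q\big\|_F.\tag{4}$$

The nonzero eigenvalues of $\frac14\nabla^2q$ are divided differences $\mu_{ij}$ of $w$, one for each unordered pair. Label each pair so that $|\lambda_j|\le|\lambda_i|$. Since $0\le w'\le4\theta^2(\theta')^2$ and this bound increases with $|x|$,
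$$0\le\mu_{ij}\le4\theta(\lambda_i)^2\theta'(\lambda_i)^2\le4\theta(\lambda_i)^2.$$
If $|\lambda_j|\le\gamma^2/2$, the stronger bound $\mu_{ij}\le(1+2\gamma)\theta(\lambda_i)^2$ holds. There are two cases.

- If $|\lambda_i|\le\gamma/2$, it follows from $\theta'(\lambda_i)^2\le1/5$.
- Otherwise $|\lambda_j|\le\gamma|\lambda_i|$, so $\theta(\lambda_j)\le\gamma\theta(\lambda_i)$ by convexity. Then
$$\mu_{ij}\le\frac{(1+\gamma^3)\,\theta(\lambda_i)^3}{(1-\gamma)|\lambda_i|}\le(1+2\gamma)\theta(\lambda_i)^2.$$

Let $k$ be the number of eigenvalues with $|\lambda_j|>\gamma^2/2$. Summing over pairs gives $\|\frac14\nabla^2q\|_F^2\le rN^4\big((1+2\gamma)^2d+16k\big)$. By (4),
$$\|\nabla^2P\|_F\le\sqrt r+\min\{1,1/N\}\,\sqrt r\,\big((1+2\gamma)\sqrt d+4\sqrt k\big).$$
Since $k\le d$, this is at most $7\sqrt{dr}$. If $N\ge6$, the second term is at most $\sqrt{dr}$. If $N\le6$, then $k\le q/\theta(\gamma^2/2)^4\le6^4r/\theta(\gamma^2/2)^4$. In both cases the second bound in the definition of $\beta$ follows. ∎

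**Lemma A.4 (Gaussian rounding).** *Let $f\in\mathcal F(L,s)$ and $d'=d+2\sqrt d+4r+5$. For every $V$ there is a matrix $U$ of rank at most $r$ with*
$$f(U)\le f(V)+\tfrac L2\sqrt{d's/r^3}\,\|V\|_F^2.$$
*If $f$ is quadratic, the last term can be replaced by $L\sqrt s\,\|V\|_F^2/r$.*

*Proof.* By the singular value decomposition, we may restrict $f$ to $d\times d$ matrices and assume that $V=\Sigma$ is diagonal and nonnegative. Put $p_k=\operatorname{tr}\Sigma^k$. Let $x_1(t),\dots,x_r(t)$ be independent Brownian motions started at $0$ with covariance $t\Sigma$, and set
$$Y_t=\sum_jx_j(t)x_j(t)^\top,\qquad Z_t=Y_t/r+(1-t)\Sigma.$$
Then $Z_t$ is a martingale, $Z_0=\Sigma$, and $\operatorname{rank}Z_1\le r$.

For symmetric $S$, the quadratic variation of $\langle S,Z_t\rangle$ has density $4r^{-2}\operatorname{tr}(S\Sigma SY_t)$. So the covariation operator is $C_t=4r^{-2}\,\Pi(\Sigma\otimes Y_t)\Pi$, where $\Pi$ projects onto symmetric matrices. The gradient of $f$ grows at most linearly, so Itô's formula gives
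$$\mathbb Ef(Z_1)-f(\Sigma)=\tfrac12\int_0^1\mathbb E\langle\nabla^2f(Z_t),C_t\rangle\,dt.\tag{5}$$
Writing $\Pi$ as the average of the identity and the transposition, we obtain
$$\|C_t\|_F^2=4r^{-4}\big[\,p_2\operatorname{tr}Y_t^2+(\operatorname{tr}\Sigma Y_t)^2+2\operatorname{tr}(\Sigma^2Y_t^2)\big].$$
The Wishart moments are
$$\mathbb EY_t^2=t^2\big(r(r+1)\Sigma^2+rp_1\Sigma\big),\qquad\mathbb E(\operatorname{tr}\Sigma Y_t)^2=t^2(r^2p_2^2+2rp_4).$$
We have $p_1^2\le dp_2$, $p_4\le p_2^2$ and $p_1p_3\le\sqrt d\,p_2^2$. Therefore $\mathbb E\|C_t\|_F^2\le4t^2p_2^2\,d'/r^3$. By Cauchy–Schwarz, (5) is at most $\frac12L\sqrt s\,p_2\sqrt{d'/r^3}$. Some realization of $Z_1$ is then the required $U$.

If the Hessian is constant, take the expectation before the norm. We have $\mathbb EC_t=(4t/r)\Pi(\Sigma\otimes\Sigma)\Pi$, whose Frobenius norm is at most $4tp_2/r$. ∎

### A.2 Proof of Theorem 3.2

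Let $G=\nabla f(W)$ and $H=\nabla^2f(W)$. First-order stationarity gives $GB^\top=-\nu A$ and $A^\top G=-\nu B$. Computing $A^\top GB^\top$ in two ways yields $A^\top A=BB^\top$. After replacing $(A,B)$ by $(AO,O^\top B)$ for an orthogonal $O$, both equal $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$.

The columns $a_j$ of $A$ are now orthogonal, and so are the rows $b_j^\top$ of $B$. Hence
$$\|A\|_F^2=\|B\|_F^2=\sum_j\sigma_j=\|W\|_*,\qquad\langle G,W\rangle=-\nu\|W\|_*.\tag{6}$$

Let $(g_i,x_i,y_i)$ be the singular triples of $-G$ with $g_i>\nu$. If there are none, (1) is trivial. Since $GG^\top a_j=\nu^2a_j$ and $G^\top Gb_j=\nu^2b_j$, we have $x_i\perp a_j$ and $y_i\perp b_j$. So the matrices
$$M_{ij}=x_ib_j^\top+a_jy_i^\top$$
are mutually orthogonal, with $\|M_{ij}\|_F^2=2\sigma_j$.

Replacing $(a_j,b_j)$ by $(a_j+tx_i,\,b_j+ty_i)$ changes $W$ to $W+tM_{ij}+t^2x_iy_i^\top$. The second-order condition along this line reads
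$$\langle M_{ij},HM_{ij}\rangle\ge2(g_i-\nu).$$
In particular, every $\sigma_j$ is positive. The squared diagonal entries of $H$ in an orthonormal family sum to at most $\|H\|_F^2$. With Jensen's inequality, this gives
$$\|H\|_F^2\ge\sum_i(g_i-\nu)^2\sum_{j=1}^r\sigma_j^{-2}\ge\frac{r^3}{\|W\|_*^2}\sum_i(g_i-\nu)^2,$$
which is (1).

Clipping the singular values of $G$ at $\nu$ now gives
$$G=G_1+G_2,\qquad\|G_1\|_2\le\nu,\qquad\|G_2\|_F\le\Gamma L\|W\|_*/\sqrt d.\tag{7}$$

(a) The hypotheses and (6) give $\nu\|W\|_*\le\Delta$. So $\|G\|_F\le\nu\sqrt d+\Gamma L\Delta/(\nu\sqrt d)=2\sqrt{\Gamma L\Delta}$.

(b) Let $W^\star$ be the minimizer. By convexity, (6) and (7),
$$f(W)-f^\star\le\langle G,W-W^\star\rangle\le-\nu\|W\|_*+\nu\|W^\star\|_*+\frac{\Gamma LD}{\sqrt d}\|W\|_*=\nu\|W^\star\|_*\le\Gamma LD^2.\qquad∎$$

### A.3 Proof of Theorem 3.1

**Upper bounds.** Lemma A.4, applied at a minimizer, gives $\mathcal E(r)\le\Gamma\sqrt{d'/d}$. Here $d'\le9d$ when $r\le d/2$, and $d'/d\to1$ when $r/d\to0$.

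For $\mathcal G$, let $\varepsilon=\inf_{\operatorname{rank}W\le r}\|\nabla f(W)\|_F$ and $\Psi(\nu)=\min\Phi_\nu$. For $\nu>0$ the minimum is attained, at a pair with product $W_\nu$. The function $\Psi$ is a minimum of affine functions, so it is concave. Its values lie in $[f^\star,f(0)]$. Wherever it is differentiable, $\Psi'(\nu)=\|W_\nu\|_*$ by (6). Thus (7) gives
$$\varepsilon-\nu\sqrt d\le\Gamma L\,\Psi'(\nu)/\sqrt d\quad\text{for almost every }\nu>0.$$
Integrating over $0<\nu<\varepsilon/\sqrt d$ yields $\varepsilon^2\le2\Gamma L\Delta$.

**The hard loss.** Fix $\gamma\le1/10$, take $P$ and $\beta$ from Lemma A.3, and set
$$\ell=\gamma\sqrt{dr/s},\qquad L=(\beta+\gamma)\sqrt{dr/s},\qquad a_0=(\tfrac12+4\gamma)r+d/\ell,\qquad\rho=(r/d)^{3/4}.$$
Let $\phi$ be convex and $C^2$, with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[\gamma r,\infty)$. Then $\phi\ge0$ and $x-\gamma r\le\phi(x)\le x_+$. For $a>0$, define
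$$u(Y)=a-\operatorname{tr}Y+P(Y),\qquad f=(\phi\circ u)_\ell.$$
By Lemma A.2, $f$ is convex and $C^2$, with a bounded gradient. Also $f\ge0$ and $f(0)\le a$.

The Hessian of $\phi\circ u$ is $\phi'(u)\nabla^2P$ plus a positive semidefinite operator of rank at most one. By interlacing, its $(i+1)$-st largest eigenvalue is at most the $i$-th largest eigenvalue of $\nabla^2P$. Lemma A.2 replaces each eigenvalue $x$ by $\ell x/(\ell+x)\le\min\{\ell,x\}$. Therefore
$$\|\nabla^2f\|_2\le\ell\le L,\qquad\|\nabla^2f\|_F\le\ell+\beta\sqrt{dr}\le L\sqrt s,$$
and $f\in\mathcal F(L,s)$.

Now let $\operatorname{rank}Z\le r$. By (3) and Lemma A.1(c), $\sum_{i>r}\lambda_i(Y)\le\sqrt d\,\|Y-Z\|_F$ for every $Y$. Lemma A.3(a) then gives
$$u(Y)\ge a-(\tfrac12+3\gamma)r-\sqrt d\,\|Y-Z\|_F.\tag{8}$$

**Gradient.** Take $a=a_0$ and $\Delta=a_0$. Let $Y$ be the minimizer defining $f(Z)$. If $\|\nabla f(Z)\|_F\le\sqrt d$, then $\|Y-Z\|_F\le\sqrt d/\ell$, and (8) gives $u(Y)\ge\gamma r$. In that case $\nabla f(Z)=-I+\nabla P(Y)$, whose trace is at most $-(1-\rho)d$ by Lemma A.3(b). So in every case,
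$$\|\nabla f(Z)\|_F^2\ge(1-\rho)^2d.$$

**Excess loss.** Take $a=2a_0$. By (8),
$$f(Z)\ge a-(\tfrac12+4\gamma)r+\min_{x\ge0}\big\{\tfrac\ell2x^2-\sqrt d\,x\big\}\ge a_0.$$
Lemma A.3(b) gives $u(xI)\le a-(1-\rho)dx$ for $x\ge0$. So $f$ attains its minimum $0$ at $aI/((1-\rho)d)$, and we may take $D^2=4a_0^2/((1-\rho)^2d)$.

**Conclusion.** Both cases give the same ratio. Since $\sqrt{dr/s}=d/(r\Gamma)$,
$$\min\{\mathcal G(r),\mathcal E(r)\}\ge\frac{(1-\rho)^2d}{2La_0}=\frac{(1-\rho)^2\,\Gamma}{(\beta+\gamma)(1+8\gamma+2\Gamma/\gamma)}.$$
For $\gamma=1/10$ and $r\le d/2$, this is at least $c\min\{1,\Gamma\}$. If $\Gamma\to0$ and $r/d\to0$ with $\gamma$ fixed, its ratio to $\Gamma$ tends to $1/((1+3\gamma)(1+8\gamma))$. Letting $\gamma\to0$ completes the proof. ∎

### A.4 Proof of Proposition 3.3

The upper bound is the quadratic case of Lemma A.4. For the lower bound, let $W'$ be the top-left $2r\times2r$ block of $W$, and take
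$$f(W)=\tfrac\kappa2\big\|W'-DI/\sqrt{2r}\big\|_F^2,\qquad\kappa=L\min\{1,\sqrt s/(2r)\}.$$
Its Hessian has spectral norm $\kappa$ and Frobenius norm $2r\kappa$, so $f\in\mathcal F(L,s)$. It vanishes at a matrix of norm $D$. By the Eckart–Young theorem, $f\ge\kappa D^2/4$ on matrices of rank at most $r$. ∎

## Appendix B. Convergence Analysis

### B.1 Proof of Corollary 4.1

For each integer $1\le k\le d/2$, Appendix A.3 and rescaling give a convex loss with
$$\|\nabla f\|_F^2\ge c_0\min\{1,\sqrt{ds/k^3}\}\,L\Delta$$
on all matrices of rank at most $k$. Suppose $\varepsilon^2<c_0L\Delta$, and take the largest $k\le d/2$ for which this bound exceeds $\varepsilon^2$. The value $k=1$ qualifies, so $k\ge c\min\{d,(ds)^{1/3}(L\Delta/\varepsilon^2)^{2/3}\}$. Reaching accuracy $\varepsilon$ requires $rT>k$. ∎

### B.2 Proof of Theorem 4.2

**Upper bound.** Let $G=\nabla f(W_t)$. Apply Lemma A.4 to $f(W_t+\cdot)$ with $V=-\eta G$. Together with $L$-smoothness, it gives
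$$f(W_{t+1})\le f(W_t)-\eta\|G\|_F^2+\tfrac L2(1+3\Gamma)\eta^2\|G\|_F^2\qquad\text{for all }\eta>0.$$
So the cycle decreases $f$ by at least $\|G\|_F^2/(2L(1+3\Gamma))$. The best rank-$r$ approximation of $-G/L$ is also feasible, and it decreases $f$ by at least $(r/d)\|G\|_F^2/(2L)$. Summing over $t<T$ gives $\mathcal R\le(1+3\Gamma_*)/T$. The iterate $W_0$ gives $\mathcal R\le1$.

**Construction.** We build a sequence of wells, each slightly deeper than the previous one, with a large gradient at every center. The next center will always be better than any point of the current well that one cycle can reach.

Let $\bar Z$ be the bottom-right $(d-2r)\times(d-2r)$ block of $Z$, and put $\tau(Z)=\operatorname{tr}\bar Z$. Take $P$ from Lemma A.3 in dimension $d-2r$ with $\gamma=1/10$, and let $P_1$ be its envelope from Lemma A.2. Define
$$Q(Z)=P_1(\bar Z)+\tfrac\kappa2\|Z\|_F^2,\qquad\kappa=\sqrt{r/d}.$$
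Then $Q\ge0$, $Q(0)=0$, $\|\nabla^2Q\|_2\le2$ and $\|\nabla^2Q\|_F\le8\sqrt{dr}$. In particular, $\|\nabla Q\|_F^2\le4Q$.

By Lemma A.1(c), the function $\sum_{i\le r}\lambda_i$ is $\sqrt r$-Lipschitz. So passing from $P$ to $P_1$ weakens Lemma A.3(a) by at most $r/2$. With (3), this gives
$$Q(U)\ge\tau(U)-2r\qquad\text{whenever }\operatorname{rank}U\le r.\tag{9}$$

Set
$$L_0=\max\{1,\sqrt{dr/s}\},\qquad b=d/L_0=r\Gamma_*,\qquad\delta=\min\{b,2r\},\qquad h_t=4b+2\delta t.$$
Let $R_0=2\sqrt{h_T/\kappa}$, and choose $M>\max\{2R_0,2/\kappa\}$. Let $J_0$ and $J_1$ be the coordinate projections onto $\{1,\dots,r\}$ and $\{r+1,\dots,2r\}$. The centers are
$$Z_0=0,\qquad Z_{t+1}=Z_t+MJ_{t\bmod2}.$$
Fix a nonincreasing $C^2$ function $\chi$ with $\chi(x)=1-x$ for $x\le\frac12$ and $\chi(x)=0$ for $x\ge2$. Let $\psi(x)=b\tanh(x/b)$, and define
$$f(Z)=-\psi(\tau(Z))-\sum_{t=0}^Th_t\,\chi\big(Q(Z-Z_t)/h_t\big).$$
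We call the $t$-th summand *well $t$*. It is supported within distance $R_0$ of $Z_t$, so the wells have disjoint supports.

**Hessian bounds.** The Hessian of well $t$ is $\chi'\nabla^2Q+\chi''\,\nabla Q\otimes\nabla Q/h_t$. On its support, $\|\nabla Q\|_F^2\le8h_t$. So this Hessian has spectral norm at most $C$ and Frobenius norm at most $C\sqrt{dr}$. The Hessian of $\psi\circ\tau$ has rank at most one and norm at most $d/b=L_0$. Hence $f\in\mathcal F(L,s)$ with $L=(C+1)L_0$.

**The iterates are the centers.** Fix $t<T$, and let $Z=Z_t+U$ with $\operatorname{rank}U\le r$. We have $f(Z_{t+1})=-h_{t+1}$. We claim that $f(Z)>-h_{t+1}$ unless $Z=Z_{t+1}$.

If $|j-t|\ge2$, then $Z_j-Z_t$ has $2r$ singular values of size at least $M$. Thus $\|Z-Z_j\|_F\ge M$, and well $j$ vanishes at $Z$. If $Q(Z-Z_j)>h_j/2$ for all remaining $j$, then
$$f(Z)\ge-b-h_{t+1}/2>-h_{t+1}.$$
Otherwise, for some $j\in\{t-1,t,t+1\}$ and $E=Z-Z_j$, we have $\|E\|_F\le R_0$ and
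$$f(Z)=-h_j+Q(E)-\psi(\tau(E)).$$

*Case $j=t$.* Here $E=U$. We have $\psi(x)\le\min\{b,x_+\}$ and $Q\ge0$. With (9), this gives $f(Z)\ge-h_t-\delta>-h_{t+1}$.

*Case $j=t\pm1$.* Here $U=\pm MJ+E$ for some $J\in\{J_0,J_1\}$. Let $\mathcal J$ be the $r$ coordinates of $J$, and let $\mathcal K$ be the last $d-2r$ coordinates. The block $U_{\mathcal J\mathcal J}$ has an inverse of spectral norm at most $2/M$. Since $\operatorname{rank}U\le r$, its Schur complement vanishes, so
$$\bar E=E_{\mathcal K\mathcal J}\,U_{\mathcal J\mathcal J}^{-1}\,E_{\mathcal J\mathcal K}.$$
It follows that $|\tau(E)|\le\frac2M\|E_{\mathcal K\mathcal J}\|_F\|E_{\mathcal J\mathcal K}\|_F\le\|E\|_F^2/M$. Therefore
$$f(Z)\ge-h_j+(\kappa/2-1/M)\|E\|_F^2.$$
This exceeds $-h_{t+1}$ unless $j=t+1$ and $E=0$. The claim follows, so (2) forces $W_t=Z_t$ for all $t\le T$.

**The rate.** We have $\nabla Q(0)=0$ and $\tau(Z_t)=0$. Hence $\|\nabla f(Z_t)\|_F^2=d-2r\ge d/2$ for all $t\le T$. Moreover,
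$$f(0)-f^\star\le h_T+b-h_0=b+2\delta T.$$
Finally, $\delta/b=\min\{1,2/\Gamma_*\}\le3/(1+\Gamma_*)$ and $L_0b=d$. Thus
$$\mathcal R(r,T)\ge\frac{d/2}{2L(b+2\delta T)}\ge\frac{c}{1+6T/(1+\Gamma_*)}\ge\frac c7\min\Big\{1,\frac{1+\Gamma_*}T\Big\}.\qquad∎$$
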